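\documentclass[aps,pra,preprint,amsmath]{revtex4}
\usepackage{amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ex}{ex}
\renewcommand{\Re}{\mathop{\mathrm{Re}}\nolimits}
\renewcommand{\Im}{\mathop{\mathrm{Im}}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}

\begin{document}
\title{Finite-error bounds on Hamiltonian estimation with limited entanglement and feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the time needed to estimate an $m$-parameter Hamiltonian of a $d$-level system to error $\delta$ from a search radius $E$. Each probe may use $r$ channels in parallel and $k$ intervals of evolution separated by feedback. For every spherical model we construct a procedure whose time is of order
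$\frac{m\sqrt d}{\delta}\bigl[1+\frac{E/\delta}{k(1+r/\mu)}\bigr]$, where $\mu=\min(m+1,d)$.
This lowers the upper bound of Kura and Ueda by a factor $\sqrt d$, in both the sequential and the parallel scheme, and extends it to all intermediate schemes. For the full model and for anticommuting generators we prove a matching lower bound, up to a universal constant, for all $r$, $k$ and $\delta\le E/5$. In the full model, entangling up to $d$ channels therefore saves only a constant factor, and the least possible order of time is reached if and only if $k(r+d)=\Omega(dE/\delta)$.
\end{abstract}
\maketitle

\section{Introduction}

Quantum metrology can reach an error inversely proportional to the time spent. It does so either by entangling many probes or by letting one probe evolve for a long time~\cite{Holland,GLM}. When the generators do not commute, the second method needs feedback to keep the signal from averaging out~\cite{YuanFung}. The two methods then have different Fisher information. For a general $d$-level Hamiltonian, Yuan found that the sequential scheme is better by a factor of order $d$~\cite{Yuan}.

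Kura and Ueda~\cite{KU} posed the problem at a finite error $\delta$ and a finite search radius $E$. For spherical models with $m$ parameters they bounded the total time $T$ by
\begin{equation}
\Omega\bigl(\sqrt{md}/\delta\bigr)\le T\le O(md/\delta). \label{KU}
\end{equation}
They reached the upper bound in two ways: with one channel and unlimited feedback, and with $O(dE/\delta)$ entangled channels and no feedback. They suggested, without proof, that feedback becomes necessary when there are fewer channels.

Later work has clarified the two extreme schemes for a completely unknown evolution. A unitary can be learned to error $\varepsilon$ with $\Theta(d^2/\varepsilon)$ queries, either sequentially~\cite{HKOT} or in parallel~\cite{HLY}. For a general Hamiltonian at high precision, the time is $d^{5/2}/\delta$ up to logarithms~\cite{He}. Separately, it is known that $k$ control operations per experiment force $T=\Omega(1/k\delta^2)$ for suitable Hamiltonians~\cite{DOS,Hu}. These results do not say how channels and feedback can be traded for each other. Scully and Zhou recently raised the corresponding question for unitary tomography~\cite{SZ}.

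In this article we allow each probe $r$ channels and $k$ intervals of evolution, and show that the relevant time is
\begin{equation}
\mathcal T=\frac{m\sqrt d}{\delta}\left[1+\frac{E/\delta}{k\,(1+r/\mu)}\right],
\qquad \mu=\min(m+1,d). \label{main}
\end{equation}
Time $O(\mathcal T)$ suffices for every spherical model. Time $\Omega(\mathcal T)$ is necessary for the full model, where $\mu=d$, and for anticommuting generators, where $\mu$ is of order $m$. No logarithmic factor is lost.

A Fisher-information calculation suggests the second term of \eqref{main}, but there are two obstacles to attaining it at finite error. First, a parallel probe must deliver about $\mu$ bits near the optimal time, so it cannot be treated as a small perturbation of a known state. We use number-squeezed probes whose mean signal can be computed exactly. Second, an error that is small in the Hilbert--Schmidt norm may have a few large eigenvalues, and these spoil the linear response. We control them by clipping the spectrum of the data at each stage.

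Section~\ref{sec:pre} defines the problem and states the main theorem. The lower bounds are proved in Sec.~\ref{sec:low} and the procedure is given in Sec.~\ref{sec:up}. Section~\ref{sec:comp} compares the results with earlier ones. Three longer proofs are placed in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Hamiltonian model}

Following Ref.~\cite{KU}, let $H_\theta=\sum_{j=1}^m\theta^jX_j$ act on $\mathbb C^d$, $d\ge2$. The $X_j$ are traceless Hermitian matrices with $\Tr X_jX_l=\delta_{jl}$, and $\mathcal V$ is their real span. The model is \emph{spherical} if
\begin{equation}
\sum_jX_j^2=\frac md I. \label{sph}
\end{equation}
The \emph{full model}, $m=d^2-1$, is spherical. So are the \emph{Clifford models}, in which $m\ge2$ and the $\sqrt dX_j$ are anticommuting Hermitian unitaries.

We write $\nm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\nm{\cdot}_\HS$ for the Hilbert--Schmidt norm. We also use $\tr=\Tr/d$ and $\nm{A}_2=(\tr A^\dagger A)^{1/2}$, so that $\nm{H_\theta}_2=\nm\theta/\sqrt d$. The orthogonal projection of Hermitian matrices onto $\mathcal V$ is $P$. The symbol $\preceq$ denotes the positive semidefinite order. All constants, including $C$ and those implied by $O$, $\Omega$ and $\Theta$, are universal.

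\subsection{Estimation procedure}

A \emph{run} starts from a fresh pure state of $r$ driven systems and an arbitrary finite ancilla, and applies at most $k$ \emph{layers}. In the $i$th layer, $r_i\le r$ of the systems evolve under $H_\theta$ for an arbitrary time $t_i\ge0$. Arbitrary joint unitaries may be applied between layers. The run costs time $\sum_ir_it_i$, and its output is a probe state $q_\theta$.

An \emph{$(r,k)$ procedure} is a finite sequence of runs and measurements. Probe states may be stored and measured jointly, with finitely many outcomes, but are not driven again. Every choice may depend on earlier outcomes and on a random seed. The time $T$ is the largest total cost over all histories. The parallel scheme of Ref.~\cite{KU} has $k=1$, and its sequential scheme has $r=1$ with $k$ unrestricted.

\subsection{Success criterion}

A procedure succeeds if its estimate $\theta^*$ obeys $\nm{\theta^*-\theta}\le\delta$ with probability at least $0.95$ whenever $\nm\theta\le E$. We assume $\delta\le E/5$ throughout. Let $T_{r,k}$ be the infimum of $T$ over successful $(r,k)$ procedures.

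\begin{thm}\label{th:main}
Let $r,k\ge1$ and define $\mathcal T$ by \eqref{main}.
\begin{enumerate}
\item[(a)] For every spherical model, $T_{r,k}=O(\mathcal T)$. Feedback and measurement can be performed on each channel separately. No ancilla is needed if $m\ge d-1$, and one $d$-level ancilla per channel suffices otherwise.
\item[(b)] For the full model and the Clifford models, $T_{r,k}=\Omega(\mathcal T)$.
\item[(c)] For every spherical model, $T_{r,k}=\Omega\bigl(m\sqrt d/(\delta\sqrt{\ln 2d})\bigr)$.
\end{enumerate}
\end{thm}

\section{Lower bounds on the time resource}\label{sec:low}

In each lower bound, $\theta$ is drawn from a prior. Some value of the seed has average success probability at least $0.95$, and we fix that value. We also keep the environment of each measurement, so that an outcome corresponds to one Kraus operator. A record $y$ of outcomes then has probability $\mathbb P_\theta(y)=\nm{\Psi_y(\theta)}^2$. The vector $\Psi_y$ is built by taking tensor products with probe states and applying $\theta$-independent Kraus operators. The estimate on this record is $\theta^*_y$.

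\subsection{Collective generators}

Let $\{X\}_r$ be the sum of $X$ over the $r$ factors of $(\mathbb C^d)^{\otimes r}$, and put $\kappa=\max_{\nm\theta=1}\nm{H_\theta}^2$. The next lemma limits what entanglement can add to the Fisher information. For the full model it is, up to a constant, the Casimir bound underlying Refs.~\cite{Imai,Yuan}.

\begin{lem}\label{lem:cas}
In a spherical model, $\nm{\sum_j\{X_j\}_r^2}\le 2rm/d+r^2\kappa$.
\end{lem}

\begin{proof}
Let $v$ be a unit eigenvector of $\sum_j\{X_j\}_r^2$ for its largest eigenvalue $\lambda$. For a $d\times d$ matrix $M$, put $f(M)=\Re\av{v|M^{\otimes r}|v}$. Let $M_0$ maximize $f$ subject to $\nm M_\HS=1$, and note that $f_0=f(M_0)>0$. By homogeneity,
\[
f_0\nm{e^{sX_j}M_0}_\HS^r-f(e^{sX_j}M_0)\ge0\qquad(s\in\mathbb R),
\]
with equality at $s=0$. The second derivative at $s=0$ is therefore nonnegative. Summing over $j$, with the density matrix $\sigma=M_0M_0^\dagger$, gives
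\[
\lambda f_0\le f_0\sum_j\bigl[2r\Tr\sigma X_j^2+r(r-2)(\Tr\sigma X_j)^2\bigr].
\]
Now use \eqref{sph} and $\sum_j(\Tr\sigma X_j)^2=\max_{\nm\theta=1}(\Tr\sigma H_\theta)^2\le\kappa$.
\end{proof}

In the full model $\kappa\le1$, and in a Clifford model $\kappa=1/d$. In both cases $\kappa\le2m/(d\mu)$, so
\begin{equation}
\Bigl\lVert\sum_j\{X_j\}_{r_i}^2\Bigr\rVert\le r_i\,\frac{2m}d\Bigl(1+\frac r\mu\Bigr)\qquad(r_i\le r). \label{cas}
\end{equation}

\subsection{The cost of limited channels and feedback}

Free evolution cannot accumulate information about a rotation of the eigenbasis~\cite{DOS,Hu}. We apply this observation to about $m$ directions at once, through a version of the van Trees inequality~\cite{GL} on a manifold.

\begin{thm}\label{th:sql}
For the full model and the Clifford models,
\[
T_{r,k}\ge\frac{m\sqrt d\,E}{2048\,k(1+r/\mu)\,\delta^2}.
\]
\end{thm}

\begin{proof}
We take the uniform prior on a closed submanifold $\mathcal O$ of the sphere $\nm\theta=E$. For a Clifford model, $\mathcal O$ is the whole sphere. For the full model, it is the unitary orbit of a matrix with two eigenvalues, of multiplicities $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$. In the latter case $\dim\mathcal O=2d_1d_2$, and the gap $\omega$ between the eigenvalues satisfies $E^2=\omega^2d_1d_2/d$. Thus in both cases all points of $\mathcal O$ have the same two eigenvalues, and
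\begin{equation}
p:=\dim\mathcal O\ge m/2,\qquad \omega\ge2E/\sqrt d. \label{orbit}
\end{equation}

The mean curvature vector $\nu$ of $\mathcal O$, defined as the trace of the second fundamental form, is parallel to $\theta$. For the orbit this holds because $\nu$ is traceless and invariant under $\mathrm U(d_1)\times\mathrm U(d_2)$. Differentiating $\nm\theta^2=E^2$ twice gives $\nu\cdot\theta=-p$. Hence $\nm\nu=p/E$.

\emph{Information in one run.} Fix a point $H$ of $\mathcal O$ and an orthonormal tangent basis $X'_1,\dots,X'_p\in\mathcal V$, with directional derivatives $\partial_l$. Since the spectrum is constant on $\mathcal O$, each $X'_l$ is block off-diagonal with respect to the two eigenspaces of $H$. Therefore
\[
\partial_le^{-itH}=-ie^{-itH}\int_0^te^{isH}X'_le^{-isH}ds
=-i\,\frac{2\sin(\omega t/2)}{\omega}\,e^{-itH/2}X'_le^{-itH/2}.
\]
The squared scalar factor is at most $2t/\omega$. Also $\sum_l\{X'_l\}_{r_i}^2\preceq\sum_j\{X_j\}_{r_i}^2$, because the $X'_l$ extend to an orthonormal basis of $\mathcal V$. The derivative of a probe state is a sum of at most $k$ terms, one for each layer. The Cauchy--Schwarz inequality and \eqref{cas} give
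\begin{equation}
\sum_l\nm{\partial_lq_\theta}^2\le J\sum_ir_it_i,\qquad J:=\frac{4km}{d\omega}\Bigl(1+\frac r\mu\Bigr). \label{run}
\end{equation}

\emph{Information in the procedure.} Multiply each probe state by a $\theta$-dependent phase so that $\av{q_\theta|\partial_lq_\theta}=0$ at the chosen point. This changes no probability and does not increase the left side of \eqref{run}. Consider $Q=\sum_{y,l}\nm{\partial_l\Psi_y}^2$ as the procedure advances. A measurement leaves $Q$ unchanged. A run performed on the branch $y$ adds $\nm{\Psi_y}^2\sum_l\nm{\partial_lq_\theta}^2$. At the end, therefore, $Q\le JT$. With $\nabla$ the gradient along $\mathcal O$, it follows that
\begin{equation}
\sum_y\nm{\nabla\mathbb P_\theta(y)}\le2\sqrt Q\le2\sqrt{JT}. \label{grad}
\end{equation}

\emph{Information needed.} Define $u_y(\theta)=z/\sqrt{1+\nm z^2/4\delta^2}$ with $z=\theta-\theta_y^*$. Then $\nm{u_y}\le2\delta$. The Jacobian of $u_y$ is positive definite, and it is at least $(4/5)^{3/2}I$ when $\nm z\le\delta$. Hence its trace over the tangent space, $\operatorname{div}u_y$, has average at least $0.95\,(4/5)^{3/2}p>0.67p$ over $\theta$ and $y$.

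The tangential divergence theorem~\cite{Simon} states that $\int_{\mathcal O}\operatorname{div}w=-\int_{\mathcal O}w\cdot\nu$ for every smooth $w:\mathcal O\to\mathbb R^m$. Apply it to $w=\sum_y\mathbb P_\theta(y)u_y$. By \eqref{grad},
\[
0.67p\le2\delta\,\frac pE+2\delta\cdot2\sqrt{JT}.
\]
Since $\delta\le E/5$, this gives $JT\ge p^2/256\delta^2$. Substituting \eqref{orbit} and \eqref{run} proves the claim.
\end{proof}

\subsection{A bound for unrestricted procedures}

The first term of \eqref{main} comes from counting dimensions. This is the polynomial method of Ref.~\cite{FGGS}, which Refs.~\cite{HKOT,He} apply to the tomography of unitaries.

\begin{thm}\label{th:count}
Let $\gamma=\sqrt d\,\E\nm{H_u}$, where $u$ is a uniformly random unit vector in $\mathbb R^m$. For all $r$ and $k$,
\[
T_{r,k}\ge\frac{m\sqrt d}{40e\,\gamma\,\delta}.
\]
\end{thm}

The proof is in Appendix~\ref{app:count}. To evaluate $\gamma$, let $\xi$ be a standard Gaussian vector. Then $\E\nm{H_\xi}=\E\nm\xi\,\E\nm{H_u}$ and $\E\nm\xi\ge\sqrt{m/2}$. The bound $\E\nm{H_\xi}\le(2\nm{\sum_jX_j^2}\ln2d)^{1/2}$ for Gaussian matrix series~\cite{Tropp} gives $\gamma\le2\sqrt{\ln2d}$ in every spherical model. This proves Theorem~\ref{th:main}(c).

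For a Clifford model, $\gamma=1$. For the full model, $H_\xi$ is the traceless part of a Gaussian Hermitian matrix, whose expected norm is $O(\sqrt d)$~\cite{Vershynin}, so $\gamma=O(1)$. Theorems~\ref{th:sql} and~\ref{th:count} together prove Theorem~\ref{th:main}(b).

\section{An efficient procedure}\label{sec:up}

Throughout this section the model is spherical, and
\[
g=\max\{1,\lfloor r/\mu\rfloor\}\ge\tfrac13(1+r/\mu).
\]
Entanglement will amplify the signal by a factor $g$, and feedback by a factor $k$.

\subsection{Number-squeezed probes}

We first estimate an unknown unitary $W$ on $\mathbb C^d$ from parallel uses. Define
\[
\mathcal F(W)=\tfrac i2\bigl(\overline{\tr W}\,W-(\tr W)\,W^\dagger\bigr).
\]
The definition gives $\nm{\mathcal F(W)-\mathcal F(W')}_2\le2\nm{W-W'}_2$ for unitaries $W,W'$. If $K$ is Hermitian with eigenvalues $\lambda_a$, then $\mathcal F(e^{-iK})$ has the same eigenvectors, with eigenvalues $d^{-1}\sum_b\sin(\lambda_a-\lambda_b)$. Therefore
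\begin{equation}
\nm{\mathcal F(e^{-iK})-K+(\tr K)I}\le\tfrac43\nm K^3. \label{cubic}
\end{equation}

\begin{lem}\label{lem:probe}
With at most $6gm$ uses of $W$, made in parallel groups of size at most $r$, one can produce a random matrix $Y\in\mathcal V$ with $\E Y=P\mathcal F(W)$. For every decomposition $W-I=D_1+D_2$ there is $\Gamma\succeq0$ such that
\begin{equation}
\E(Y-\E Y)^2\preceq C_0\bigl(g^{-2}+\nm{D_1}^2\bigr)I+\Gamma,\qquad \tr\Gamma\le C_0\nm{D_2}_2^2. \label{var}
\end{equation}
Here $C_0$ is a universal constant.
\end{lem}

We describe the experiment and compute its mean here. The bound \eqref{var} is proved in Appendix~\ref{app:var}. The probes adapt the idea of interferometry with nearly fixed occupation numbers~\cite{Holland,LiuCable}.

\emph{Modes.} Regard each channel as carrying one particle with state space $\mathcal K$. Choose a $\mu$-dimensional subspace $S\subset\mathcal K$ and a unit vector $\psi\in S$ as follows.
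\begin{enumerate}
\item[(I)] If $m\ge d-1$, let $\mathcal K=S=\mathbb C^d$ and draw $\psi$ uniformly.
\item[(II)] Otherwise let $\mathcal K=\mathbb C^d\otimes\mathbb C^d$, with all $d\times d$ matrices acting on the first factor. Let $\psi$ be maximally entangled, and let $S$ be spanned by the orthonormal vectors $\psi,\sqrt dX_1\psi,\dots,\sqrt dX_m\psi$.
\end{enumerate}
Let $P_S$ project onto $S$, and let $S_0$ be the orthogonal complement of $\psi$ in $S$. Take an orthonormal basis $e_1,\dots,e_\mu$ of $S$ with $\psi=\mu^{-1/2}\sum_\alpha e_\alpha$, and rotate it by a Haar random unitary $U$ of $S_0$. Extend it to an orthonormal basis of $\mathcal K$. For $X\in\mathcal V$, put
\[
x=-i(I-\psi\psi^\dagger)X\psi\in S_0,\qquad w_\alpha=\sqrt\mu\,\Re\av{e_\alpha|x},\qquad A=\sum_{\alpha\le\mu}w_\alpha e_\alpha e_\alpha^\dagger.
\]

\emph{Probes.} For $g\ge2$ we use two bosonic states. In the signal probe, each mode $e_\alpha$ with $\alpha\le\mu$ is in the state $(|g-1\rangle+|g\rangle)/\sqrt2$. In the reference probe, each of these modes is in the number state $|g\rangle$. The other modes are empty. Apply $W$ to every particle and measure every particle in the basis $\{e_\alpha\}$. Let $n_\alpha$ and $n'_\alpha$ be the counts for the two probes, and set
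\[
Z=\frac4{g\mu}\sum_{\alpha\le\mu}w_\alpha\Bigl[n_\alpha-\Bigl(\frac34-\frac1{2g}\Bigr)n_\alpha'\Bigr].
\]
Both the evolution and the counting conserve the total particle number. We may therefore sample this number $n\le g\mu\le r$ classically and prepare the corresponding symmetric state in $\mathcal K^{\otimes n}$. In particular, no controlled version of $W$ is needed.

For $g=1$, send $\mu$ separate particles in the state $\psi$, and set $Z=\mu^{-1}\sum_\alpha w_\alpha n_\alpha$.

\emph{Mean.} In the signal probe, each occupied mode has mean amplitude $\sqrt g/2$ and mean occupation $g-\frac12$. With $B=W^\dagger AW$, the mean of $\sum w_\alpha n_\alpha$ is thus
\[
\frac{g\mu}4\av{\psi|B|\psi}+\Bigl(\frac{3g}4-\frac12\Bigr)\Tr P_SB.
\]
The mean of $\sum w_\alpha n'_\alpha$ is $g\Tr P_SB$. Hence, for every $g\ge1$, the mean of $Z$ given $\psi$ and $U$ is $F=\av{\psi|B|\psi}$.

Write $\av M=\av{\psi|M|\psi}$ and $\zeta=\av W$, and let $v$ be the projection of $W\psi$ onto $S_0$. Then
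\begin{equation}
F=\sqrt\mu\sum_{\alpha\le\mu}\Re\av{e_\alpha|x}\,\bigl|\mu^{-1/2}\zeta+\av{e_\alpha|v}\bigr|^2. \label{F}
\end{equation}
Averaging over the overall phase of $U$ leaves
\begin{equation}
\bar F:=\E_UF=\Re\bigl(\bar\zeta\av{x|v}\bigr)=-\Im\bigl(\overline{\av W}\av{XW}\bigr). \label{Fbar}
\end{equation}
In case (II) this equals $\tr X\mathcal F(W)$. In case (I) we use
\begin{equation}
\E\av M\av N=\frac{\Tr M\Tr N+\Tr MN}{d(d+1)} \label{haar}
\end{equation}
and $\Tr X=0$, and obtain $\E\bar F=\frac d{d+1}\tr X\mathcal F(W)$.

Repeat the experiment independently $\lceil m/\mu\rceil$ times and average $Z$. In case (I), multiply the average by $(d+1)/d$. The result is linear in $X$, so it equals $\tr XY$ for a unique $Y\in\mathcal V$, and $\E Y=P\mathcal F(W)$. The number of uses of $W$ is at most $2g(m+\mu)\le6gm$.

\subsection{Clipping the spectrum}

For Hermitian $K$, let $[K]_s$ be the matrix obtained by clipping the eigenvalues of $K$ to $[-s,s]$. Define the \emph{excess}
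\[
\ex_s(K)=\nm{K-[K]_s}_2=\min_{\nm{K'}\le s}\nm{K-K'}_2.
\]
The second expression shows that $\ex_{s+s'}(K+K')\le\ex_s(K)+\ex_{s'}(K')$. Using the excess instead of the operator norm avoids a factor $\ln d$. The following lemma is a variant of the truncated mean estimators of Catoni and Minsker~\cite{Catoni,Minsker}. It is proved in Appendix~\ref{app:clip}.

\begin{lem}\label{lem:clip}
Let $K$ be Hermitian with $\nm K\le s$. Let $Y_1,\dots,Y_M$ be independent copies of a random Hermitian matrix $Y$ such that
\[
\nm{\E Y-K}_2\le\rho,\qquad \E(Y-\E Y)^2\preceq s^2I+\Gamma,\qquad \Gamma\succeq0,\qquad\tr\Gamma\le\rho^2.
\]
If $b,\ell\ge1$ and $M\ge128b^4\ell$, then $\hat K=M^{-1}\sum_i[Y_i]_{2bs}$ satisfies
\[
\E\ex_{s/b}(\hat K-K)\le4\rho+se^{-\ell/2}.
\]
\end{lem}

\subsection{The iteration}

As in Refs.~\cite{KU,HKOT}, we refine an estimate on a geometric sequence of scales and cancel it by feedback. The early stages are cheap, so they can use shorter intervals than their scale would require. This makes their systematic errors summable.

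Write $H=H_\theta$ and $\Lambda=E/\sqrt d$, so that $\nm H_2\le\Lambda$. Set $b=26^2$ and
\[
s_0=\frac\delta{60\sqrt d},\qquad t_0=\min\Bigl\{\frac1{gs_0},\frac k\Lambda\Bigr\},\qquad s_n=b^ns_0,\qquad t_n=b^{-7n/4}t_0,\qquad\tau_n=\frac{t_n}k.
\]
These choices give
\begin{equation}
gt_ns_n\le b^{-3n/4},\qquad\tau_n\Lambda\le b^{-7n/4}. \label{sched}
\end{equation}
Choose $n_0$ with $s_{n_0}\ge E$ and start from $H^*_{n_0}=0$. For $n=n_0,\dots,1$, carry out the following stage.
\begin{enumerate}
\item Apply Lemma~\ref{lem:probe} to $W=(e^{i\tau_nH_n^*}e^{-i\tau_nH})^k$. A parallel group of uses of $W$ is a run with $k$ layers.
\item Let $\bar Y$ be the average of $N_n=\lceil2C_0/(gt_ns_n)^2\rceil$ independent outputs of the lemma, and put $Y'=\bar Y/t_n-(1-P)H_n^*$.
\item Produce $M_n=\lceil128b^4\ell_n\rceil$ independent copies $Y'_i$, where $\ell_n=3n\ln b$. Put $\hat K=M_n^{-1}\sum_i[Y_i']_{2bs_n}$ and $H_{n-1}^*=H_n^*+\hat K$.
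\end{enumerate}
The matrices $H_n^*$ need not lie in $\mathcal V$. The final estimate is defined by $H_{\theta^*}=PH_0^*$.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $\rho_n=\ex_{s_n}(H-H_n^*)$. Since $\nm H\le E$, we have $\rho_{n_0}=0$. Condition on the stages before stage $n$, and drop the index $n$ from $s$, $t$ and $\tau$. Write $H-H_n^*=K+L$ with $K,L$ Hermitian, $\nm K\le s$ and $\nm L_2=\rho_n$.

For Hermitian $A,B$, Duhamel's formula gives
\[
\nm{e^{iA}-e^{iB}}_2\le\nm{A-B}_2,\qquad \nm{e^{iA}e^{iB}-e^{i(A+B)}}_2\le\tfrac12\nm{[A,B]}_2.
\]
First replace $H_n^*$ by $H-K$, and then combine the two exponentials. Since $\nm{[H,K]}_2\le2\Lambda s$, summing over the $k$ layers yields
\begin{equation}
\nm{W-e^{-itK}}_2\le t\tilde\rho,\qquad\tilde\rho:=\rho_n+\tau\Lambda s. \label{trot}
\end{equation}
Because $H\in\mathcal V$, we have $-(1-P)H_n^*=(1-P)(K+L)$. Thus
\[
\E Y'-K=P\bigl(\mathcal F(W)/t-K\bigr)+(1-P)L.
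\]
By \eqref{cubic}, \eqref{trot} and $PI=0$, the $2$-norm of this matrix is at most $\rho:=3\tilde\rho+2t^2s^3$.

Next apply \eqref{var} with $D_1=e^{-itK}-I$. Here $\nm{D_1}\le ts\le1/g$ and $\nm{D_2}_2\le t\tilde\rho$. The choice of $N_n$ gives $\E(Y'-\E Y')^2\preceq s^2I+\Gamma$ with $\Gamma\succeq0$ and $\tr\Gamma\le\tilde\rho^2\le\rho^2$. So Lemma~\ref{lem:clip} applies. As $H-H^*_{n-1}=K-\hat K+L$, we obtain
\[
\E\rho_{n-1}\le13\rho_n+12\tau\Lambda s+8t^2s^3+se^{-\ell_n/2}\le13\rho_n+21s_0b^{-n/2},
\]
where the last step uses \eqref{sched}. Removing the conditioning and iterating,
\[
\E\rho_0\le21s_0\sum_{n\ge1}13^{n-1}26^{-n}<2s_0.
\]
Hence $\E\nm{\theta^*-\theta}\le\sqrt d\,\E\nm{H-H_0^*}_2\le3s_0\sqrt d=\delta/20$. Markov's inequality gives the success criterion.

On every history, stage $n$ takes time at most
\[
6gm\,t_nN_nM_n=O\Bigl(\frac{nm}{gt_ns_n^2}\Bigr)=O\Bigl(nb^{-n/4}\frac m{gt_0s_0^2}\Bigr).
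\]
The sum over $n$ converges, and
\[
\frac m{gt_0s_0^2}=\max\Bigl\{\frac m{s_0},\frac{m\Lambda}{gks_0^2}\Bigr\}=O(\mathcal T).\qedhere
\]
\end{proof}

When $k=1$, the factor $e^{i\tau_nH_n^*}$ only changes the measurement basis. All probes can then be prepared and evolved before any of them is measured.

\section{Comparison with previous results}\label{sec:comp}

\subsection{Bounds for spherical models}

With the resources used in Ref.~\cite{KU}, Theorem~\ref{th:main}(a) gives $T=O(m\sqrt d/\delta)$. This improves \eqref{KU} by a factor $\sqrt d$, and it improves the few-parameter bound $O(m^{3/2}\sqrt d/\delta)$ of that paper by a factor $\sqrt m$. It also needs fewer resources. One channel suffices with $O(E/\delta)$ feedback steps per run. Without feedback, $O(\mu E/\delta)$ entangled channels suffice, which is fewer than $dE/\delta$ when $m\ll d$.

By Theorem~\ref{th:main}(c), this time is within $O(\sqrt{\ln 2d})$ of the optimum for every spherical model. In particular, the lower bound in \eqref{KU} can be attained only if $m=O(\ln 2d)$. Asymptotic gaps between the Cram\'er--Rao bound and the attainable error were found earlier for particular models in Ref.~\cite{Gorecki}.

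\subsection{Hamiltonian tomography}

For the full model, the theorem reads
\begin{equation}
T_{r,k}=\Theta\left(\frac{d^{5/2}}\delta+\frac{d^{7/2}E}{k(r+d)\,\delta^2}\right). \label{full}
\end{equation}
The first term is the Hamiltonian counterpart of the query complexity in Refs.~\cite{HKOT,HLY}. He \emph{et al.}~\cite{He} proved it as a lower bound up to logarithms, and attained it up to logarithms with forward evolution at high precision. The new content of \eqref{full} is the joint dependence on $r$, $k$, $E$ and $d$, with matching bounds at every precision.

The earlier lower bounds of the form $\Omega(1/k\delta^2)$~\cite{DOS,Hu}, and the control-free bound of Ref.~\cite{ZG}, do not resolve the dependence on the dimension and the number of channels. Reference~\cite{LHY} limits the number of elementary gates instead. Reference~\cite{Zheng} limits the memory of nonadaptive sequential procedures, and finds that a factor $d$ also governs the amplification obtained there with random controls.

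\subsection{Sequential and parallel schemes}

Equation~\eqref{full} shows where the conclusions of Refs.~\cite{Yuan} and~\cite{KU} each apply. Give both schemes $n$ channel uses per run, that is, compare $(r,k)=(1,n)$ with $(n,1)$. For $d\le n\le E/\delta$, the sequential scheme is faster by a factor $\Theta(d)$, as Yuan's calculation suggests. For $n\ge dE/\delta$, the two times agree up to a constant.

The equation also confirms the suggestion of Kura and Ueda about the number of channels. When $E/\delta$ exceeds a sufficiently large constant, reaching the optimal order of time without feedback requires $\Theta(dE/\delta)$ entangled channels.

\subsection{Models with few parameters}

For a Clifford model, the optimal order of time is reached if and only if $k(r+m)=\Omega(mE/\delta)$. Thus both entries in $\mu=\min(m+1,d)$ are needed.

One can also tensor the full model on $\mathbb C^{d'}$ with the identity on $\mathbb C^{d/d'}$. This gives a spherical model with $m=d'^2-1$, in which the second factor is merely an ancilla. Rescaling $\delta$ and $E$ by $\sqrt{d'/d}$ in \eqref{full} shows that its time is of order \eqref{main} with $\mu$ replaced by $d'$. For $r\le d'$, and in particular for one channel, Theorem~\ref{th:main}(a) is therefore tight at all these values of $m$ and $d$ as well.

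\section{Conclusion}

We have given an upper bound on the time of Hamiltonian estimation for every spherical model and every amount of entanglement and feedback. It is optimal up to a universal constant for the full and Clifford models. In those models the two resources enter only through the product $k(1+r/\mu)$, which must be of order $E/\delta$ to reach the least time.

The bound is not tight for every individual model. For example, commuting generators need no feedback to accumulate a signal. We have also not determined whether, for $\ln d\ll m\ll d^2$ and $r\gg\sqrt m$, some spherical model is as hard as \eqref{main} allows. Finally, the constants in our procedure are large, and we have made no attempt to optimize them.

\appendix

\section{Proof of Theorem~\ref{th:count}}\label{app:count}

Put $\lambda=10\gamma\delta/\sqrt d$. By Markov's inequality, the set
\[
\mathcal S=\{\theta:\nm\theta\le5\delta,\ \nm{H_\theta}\le\lambda\}
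\]
fills at least half of the ball of radius $5\delta$. Take the uniform prior on $\mathcal S$. Every ball of radius $\delta$ then has prior probability at most $2\cdot5^{-m}$. Suppose that $e\lambda T\le m/4$.

The vector $\Psi(\theta)=\bigoplus_y\Psi_y(\theta)$ is an entire function of $\theta$. For $\theta\in\mathcal S$ and complex $z$, a run of cost $t$ at the parameter $z\theta$ has an output of norm at most $e^{|z|\lambda t}$. Let $T_y$ be the time spent so far on the branch $y$. The sum $\sum_ye^{-2|z|\lambda T_y}\nm{\Psi_y(z\theta)}^2$ never increases during the procedure. Hence $\nm{\Psi(z\theta)}\le e^{|z|\lambda T}$.

By Cauchy's estimate with $|z|=j/\lambda T$, the homogeneous part of $\Psi(\theta)$ of degree $j$ has norm at most $(e\lambda T/j)^j$. The parts of degree $j\ge m$ therefore have total norm at most $\sum_{j\ge m}4^{-j}\le1/3$.

Let $\Pi$ project onto the span of the Taylor coefficients of degree less than $m$. Then
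\[
\Tr\Pi\le\binom{2m-1}{m-1}\le4^{m-1},\qquad \nm{\Psi(\theta)-\Pi\Psi(\theta)}\le\tfrac13\quad(\theta\in\mathcal S).
\]
Let $\Pi_y$ project onto the summand $y$. Since $\nm{\Pi_y\Pi\Psi(\theta)}^2\le\Tr\Pi_y\Pi$,
\[
\E_\theta\sum_{y:\,\nm{\theta_y^*-\theta}\le\delta}\nm{\Pi_y\Pi\Psi(\theta)}^2\le2\cdot5^{-m}\Tr\Pi\le0.4.
\]
By the triangle inequality, the average success probability is at most $(\sqrt{0.4}+1/3)^2<0.95$. This contradiction shows that $T>m/(4e\lambda)$.

\section{The variance in Lemma~\ref{lem:probe}}\label{app:var}

Fix $X\in\mathcal V$. Put $D=W-I$, which is a normal matrix, and
\[
\Xi=\nm D_2^2\nm X_2^2+\nm{DX}_2^2.
\]
We first show that one experiment has
\begin{equation}
\Var Z\le\frac C\mu\bigl(g^{-2}\nm X_2^2+\Xi\bigr). \label{one}
\end{equation}
The variance has three sources: the measurement, the rotation $U$, and the vector $\psi$.

\emph{Averages over $\psi$.} In both cases (I) and (II),
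\begin{equation}
\E\nm x^2\le\nm X_2^2,\qquad\E\nm x^2\nm{D\psi}^2\le2\Xi,\qquad\E\nm{Dx}^2\le4\Xi,\qquad\Tr P_SD^\dagger D=\mu\nm D_2^2. \label{avg}
\end{equation}
In case (I) these follow from \eqref{haar}, $\nm x\le\nm{X\psi}$ and $\nm{Dx}\le\nm{DX\psi}+\nm{X\psi}\nm{D\psi}$. In case (II) they follow from $\av M=\tr M$, and the last identity also uses \eqref{sph}.

\emph{Averages over $U$.} From the definitions,
\[
\av A=0,\qquad\nm{A\psi}\le\nm x,\qquad\nm A_\HS^2\le\mu\nm x^2.
\]
The vector $e_\alpha-\mu^{-1/2}\psi$ is uniform on a sphere in $S_0$ of radius less than one. Thus, for any fixed $z\in\mathcal K$,
\begin{equation}
\E_U|\av{e_\alpha|z}|^4\le C\nm{P_Sz}^4/\mu^2. \label{four}
\end{equation}
Since $\nm{Az}^2\le\mu\sum_{\alpha\le\mu}|\av{e_\alpha|x}|^2|\av{e_\alpha|z}|^2$, the Cauchy--Schwarz inequality gives
\begin{equation}
\E_UA^2\preceq C\nm x^2P_S. \label{A2}
\end{equation}
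The positive operator $\E_UA\psi\psi^\dagger A$ is supported on $S_0$ and has trace at most $\nm x^2$. It commutes with every unitary of $S_0$ that fixes $x$. The complement of $x\ne0$ in $S_0$ has dimension $\mu-2$, which is either zero or at least $\mu/3$. Therefore
\begin{equation}
\E_UA\psi\psi^\dagger A\preceq xx^\dagger+3\nm x^2P_S/\mu. \label{Apsi}
\end{equation}

\emph{Variance from the measurement.} Fix $\psi$ and $U$, and write $B=A+R$ with $R=W^\dagger[A,D]$. Let $g\ge2$, and let $a_\alpha$ be the annihilation operators of the modes. For each probe, the weighted count has the distribution of $\hat B=\sum_{\alpha\beta}B_{\alpha\beta}a_\alpha^\dagger a_\beta$ in the input state. This state is a product over the modes, so $\Var\hat A\le\nm A_\HS^2/4$.

To bound $\Var\hat R$, write $a_\alpha=\bar a_\alpha+c_\alpha$, where $\bar a_\alpha$ is the mean amplitude. Then
\[
\hat R=\text{const}+\sum_\alpha(u_\alpha c_\alpha^\dagger+\overline{u_\alpha}c_\alpha)+\sum_\alpha R_{\alpha\alpha}c_\alpha^\dagger c_\alpha+\sum_{\alpha\ne\beta}R_{\alpha\beta}c_\alpha^\dagger c_\beta,
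\]
where $u=\frac12\sqrt{g\mu}\,R\psi$ for the signal probe and $u=0$ for the reference. Each mode holds at most $g$ particles. Hence $c_\alpha$ and $c_\alpha^\dagger$ map the state of that mode to vectors orthogonal to it, of norm $O(\sqrt g)$. Similarly, $c_\alpha^\dagger c_\alpha$ maps it to a vector of norm $O(g)$. For $\beta>\mu$, the operator $c_\beta$ annihilates the state. After their means are subtracted, terms acting on different sets of modes produce orthogonal vectors. It follows that
\[
\Var\hat R\le Cg^2\bigl(\mu\nm{R\psi}^2+\nm{RP_S}_\HS^2\bigr),
\]
and so
\begin{equation}
\Var(Z\mid\psi,U)\le\frac C\mu\Bigl(g^{-2}\nm x^2+\nm{R\psi}^2+\mu^{-1}\nm R_\HS^2\Bigr). \label{cond}
\end{equation}
This also holds for $g=1$, where the variance is at most $\nm{B\psi}^2/\mu$.

Now $\nm{R\psi}\le\nm{AD\psi}+\nm{DA\psi}$ and $\nm R_\HS\le\nm{AD}_\HS+\nm{DA}_\HS$. By \eqref{A2}, \eqref{Apsi} and the last identity in \eqref{avg},
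\begin{align*}
\E_U\nm{R\psi}^2&\le C\bigl(\nm x^2\nm{D\psi}^2+\nm{Dx}^2+\nm x^2\nm D_2^2\bigr),\\
\E_U\nm R_\HS^2&\le C\mu\nm x^2\nm D_2^2.
\end{align*}
Averaging over $\psi$ with \eqref{avg} bounds the mean of \eqref{cond} by the right side of \eqref{one}.

\emph{Variance from $U$.} We use the Poincar\'e inequality on $\mathrm U(N)$ with the Hilbert--Schmidt metric,
\[
\Var f\le\frac CN\,\E\nm{\nabla f}^2,
\]
which follows from the logarithmic Sobolev inequality of Ref.~\cite{Meckes}. Here $N=\mu-1$.

In \eqref{F}, rotating the basis is equivalent to rotating $x$ and $v$ in the opposite sense. Put $v_\alpha=\av{e_\alpha|v}$. Along an anti-Hermitian generator $G$ on $S_0$, the derivative of $F$ is
\[
\sqrt\mu\sum_{\alpha\le\mu}\Re\av{e_\alpha|Gx}\Bigl(2\mu^{-1/2}\Re\bar\zeta v_\alpha+|v_\alpha|^2\Bigr)+2\Re\av{AW\psi|Gv}.
\]
The term $|\zeta|^2/\mu$ has dropped out because $\sum_{\alpha\le\mu}\av{e_\alpha|Gx}=0$. Therefore
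\[
\nm{\nabla F}^2\le C\nm x^2\Bigl(\nm v^2+\mu\sum_\alpha|v_\alpha|^4\Bigr)+C\nm v^2\nm{AW\psi}^2.
\]
We have $\nm v\le\min\{1,\nm{D\psi}\}$. Equations \eqref{four} and \eqref{A2} then give $\Var_UF\le C\nm x^2\nm{D\psi}^2/\mu$. By \eqref{avg}, its mean is at most $C\Xi/\mu$.

\emph{Variance from $\psi$.} This arises only in case (I), where $\mu=d$. Rewrite \eqref{Fbar} as
\[
\bar F=-\Im\bigl[\overline{\av W}\bigl(\av{XD}-\av X\av D\bigr)\bigr].
\]
Since $|\tr XD|\le2\nm X_2$, this differs from the constant $-\Im(\overline{\tr W}\tr XD)$ by at most
\[
|\av{XD}-\tr XD|+2\nm X_2\,|\av D-\tr D|+|\av X|\,\nm{D\psi}.
\]
Equation \eqref{haar} gives $\E|\av M-\tr M|^2\le\nm M_2^2/d$, and normality of $D$ gives $\nm{XD}_2=\nm{DX}_2$. The third moments of $\psi$ and $\Tr X=0$ give
\[
\E\av X^2\nm{D\psi}^2=\frac{\Tr X^2\Tr D^\dagger D+2\Tr X^2D^\dagger D}{d(d+1)(d+2)}\le\frac{3\Xi}d.
\]
Thus $\Var\bar F\le C\Xi/\mu$. The law of total variance now proves \eqref{one}.

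\emph{The matrix bound.} Averaging $\lceil m/\mu\rceil$ experiments and inserting $D=D_1+D_2$ gives
\begin{equation}
\Var(\tr XY)\le\frac Cm\bigl(g^{-2}+\nm{D_1}^2\bigr)\nm X_2^2+\frac Cm\bigl(\nm{D_2}_2^2\nm X_2^2+\nm{D_2X}_2^2\bigr). \label{form}
\end{equation}
Use the basis $\tilde X_j=\sqrt dX_j$ of $\mathcal V$, which is orthonormal for $\nm\cdot_2$ and satisfies $\sum_j\tilde X_j^2=mI$. The second term in \eqref{form} is a positive quadratic form in $X$, of trace $2C\nm{D_2}_2^2$.

Consider the map $\Sigma\mapsto\sum_{jl}\Sigma_{jl}\tilde X_j\tilde X_l$ on real symmetric $m\times m$ matrices. It preserves positivity and sends the identity to $mI$. Its image has normalized trace $\Tr\Sigma$. It sends the covariance matrix of the coordinates of $Y$ to $\E(Y-\E Y)^2$. Applying it to \eqref{form} proves \eqref{var}.

\section{Proof of Lemma~\ref{lem:clip}}\label{app:clip}

Put $h=2bs$ and $a=s^2/h=s/2b$. We bound the bias and the fluctuation of $\hat K$ separately, each at the level $a$.

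\emph{Bias.} Let $R=\E(Y-[Y]_h)$. Since $(\E Y)^2\preceq2K^2+2(\E Y-K)^2$, we have $\E Y^2\preceq3s^2I+\Gamma'$ with $\Gamma'\succeq0$ and $\tr\Gamma'\le3\rho^2$. The scalar inequality $(|y|-h)_+\le y^2/4h$ gives
\[
\pm R\preceq\frac{\E Y^2}{4h}\preceq aI+\frac{\Gamma'}{4h}.
\]
Taking diagonal entries in an eigenbasis of $R$ shows that $\tr(|R|-a)_+\le3\rho^2/4h$. Also, $R=(K-\E[Y]_h)+(\E Y-K)$, so $\ex_{2h}(R)\le\rho$.

For $y\ge0$,
\[
(y-a)_+^2\le4h\,(y-a)_++4\,(y-2h)_+^2,
\]
as one checks separately for $y\le4h$ and $y>4h$. Hence $\ex_a(R)^2\le7\rho^2$. Since $\E\hat K-K=(\E Y-K)-R$, we obtain $\ex_a(\E\hat K-K)\le(1+\sqrt7)\rho\le4\rho$.

\emph{Fluctuation.} The matrix $N=\hat K-\E\hat K$ is a sum of $M$ independent centered matrices $N_i$, each of norm at most $2h/M$. By convexity of the scalar exponential, $\E e^{\pm\lambda N_i}\preceq\cosh(2h\lambda/M)I$ for $\lambda>0$. Repeated use of the Golden--Thompson inequality $\Tr e^{A+B}\le\Tr e^Ae^B$, as in Ref.~\cite{AW}, gives $\E\tr e^{\pm\lambda N}\le e^{2h^2\lambda^2/M}$.

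Since $(|y|-a)_+^2\le\lambda^{-2}e^{\lambda(|y|-a)}$, the choice $\lambda=aM/4h^2\ge2/s$ yields
\[
\E\ex_a(N)^2\le2\lambda^{-2}e^{-a^2M/8h^2}\le s^2e^{-M/128b^4}\le s^2e^{-\ell}.
\]
The two bounds and the subadditivity of the excess prove the lemma, because $2a=s/b$.

\end{document}
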